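# What Random Paths See: Sharp Asymptotics of Data-Driven Slicing for Isotropic Log-Concave Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-path sliced Wasserstein (RPSW) compares two measures on $\mathbb R^d$ along a perturbed difference of their samples. We determine its value in high dimension when both measures are isotropic and log-concave. Up to an error $O(1/d)$, it is an explicit multiple of $d^{-3/2}\|T_\mu-T_\nu\|^2$, where $T$ denotes the third-moment tensor. This can be of order $d^{-1/2}$, whereas uniform slicing gives $O(1/d)$. In the same setting, we study all orthogonally equivariant rules that choose a direction from $n$ samples of each measure, with unlimited computation. For $n\le d^{2/3-\varepsilon}$, one normalized sample from the better of the two measures attains the best population projected distance, up to $o(d^{-1/2})$. The exponent $2/3$ is sharp. The main tool is an Edgeworth expansion that holds, with high probability, simultaneously for all directions in the span of up to $d^{1-\varepsilon}$ samples. The proofs use the recently established Kannan–Lovász–Simonovits inequality.

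## 1. Introduction

The sliced Wasserstein (SW) distance (Bonneel et al., 2015) averages one-dimensional transport costs over uniform directions. In high dimension most projections of a well-spread measure are nearly Gaussian (Sudakov, 1978; Diaconis and Freedman, 1984; Klartag, 2007), so very different measures can have almost identical slices. Max-SW (Deshpande et al., 2019) and energy-based SW (Nguyen and Ho, 2023) respond by optimizing or reweighting the direction.

Nguyen, Zhang, Le and Ho (2024) proposed a cheaper remedy: draw $X\sim\mu$ and $Y\sim\nu$, and project near $X-Y$. Their experiments favor these *random paths*, but their theory does not quantify how discriminative the directions are. Tran et al. (2024) later argued that, for data on a low-dimensional subspace, rescaling SW can replace direction selection. Two questions remain. Do random paths escape the Gaussian behavior of projections, and by how much? Could a more expensive use of the samples do better?

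We answer both for isotropic log-concave measures. Such measures have equal means, equal covariances and full-dimensional support, so a slice can detect only a difference in shape.

Existing limit theorems do not settle these questions. For a uniform direction, the optimal rate of Gaussian approximation in $W_1$ is $1/d$ (Hu, 2026), but a random path is not uniform. The conjecture of Jiang, Lee and Vempala (2019), proved by Liu (2026), allows a log-concave direction. It bounds the error after mixing the projected laws over the direction, whereas slicing fixes the direction first. Neither result treats a direction optimized over a sample.

**Contribution.** For isotropic log-concave measures we prove three results.

1. We give an explicit expansion of the projected quantile function that holds at once for every direction in the span of $m\le d^{1-\varepsilon}$ independent samples from at most three such laws. Its error is $\sqrt m/d+(m/d)^{3/2}$, up to logarithms.

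2. We compute RPSW up to $O(1/d)$, for every finite order $p$ and uniformly in the concentration parameter $\kappa$. If $\|T_\mu-T_\nu\|^2$ is of order $d$ and $\kappa\ge d$, it exceeds SW by a factor of order at least $\sqrt d$.

3. We find the best population projected distance available to equivariant rules that use $n\le d^{2/3-\varepsilon}$ samples, up to $o(d^{-1/2})$. An endpoint of the random path attains it. We also show that this fails for $n\ge d^{2/3+\varepsilon}$.

**Organization.** Section 2 fixes the setting, Section 3 states the results, Section 4 evaluates them on examples, and Section 5 concludes. Proofs are in Appendix A and related work is in Appendix B.

**Notations.** We write $\|B\|$ for the Hilbert–Schmidt norm of a tensor and $\langle\cdot,\cdot\rangle$ for the corresponding inner product. For a symmetric tensor, $B[v^r,\cdot]$ is the contraction of $r$ indices with $v$, and $B[I,\cdot]$ is the trace over two indices. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

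We take $d\ge2$ and $1\le p,q<\infty$. Positive constants $c,C$ may depend on the exponents $p,q,A,\varepsilon$ and on tensor orders. They never depend on $d$, $\kappa$, the sample size or the measures. We write $\tilde O(x)$ for a quantity of absolute value at most $C(\log d)^Cx$.

## 2. Preliminaries

**One-dimensional Wasserstein.** Let $\theta\sharp\mu$ be the law of $\langle\theta,X\rangle$ for $X\sim\mu$. Let $\Psi_{\mu,\theta}=F_{\theta\sharp\mu}^{-1}\circ\Phi$ be its quantile function on the Gaussian scale. Then
$$
W_p(\theta):=W_p(\theta\sharp\mu,\theta\sharp\nu)=\|\Psi_{\mu,\theta}(Z)-\Psi_{\nu,\theta}(Z)\|_p. \tag{1}
$$
The distance $\mathrm{SW}_p$ is $\|W_p(\theta)\|_p$ for uniform $\theta\in\mathbb S^{d-1}$, and $\text{Max-SW}_p=\max_\theta W_p(\theta)$.

**Random-path sliced Wasserstein.** Draw $X\sim\mu$ and $Y\sim\nu$ independently, and put $u=(X-Y)/|X-Y|$. Given $u$, draw $\theta\in\mathbb S^{d-1}$ with density proportional to $e^{\kappa\langle\theta,u\rangle}$ (von Mises–Fisher) or to $(1+\langle\theta,u\rangle)^\kappa$ (Power Spherical). Then $\mathrm{RPSW}_p=\|W_p(\theta)\|_p$. We include $\kappa=0$, which gives SW, and $\kappa=\infty$, which means $\theta=u$. Set
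$$\rho_\kappa=\mathbb E\langle\theta,u\rangle.$$
For both families $\rho_\kappa$ is of order $\kappa/(\kappa+d)$ when $d$ is large (Appendix A.6).

The importance-weighted variant is $\mathrm{IWRPSW}_p^p=\mathbb E\sum_{l=1}^Lw_lW_p^p(\theta_l)$. Here the $\theta_l$ are independent copies of $\theta$, and the weights $w_l\ge0$ depend on them and sum to one.

**Isotropic log-concave measures.** Let $\mathcal L_d$ be the set of laws on $\mathbb R^d$ with a log-concave density, mean zero and identity covariance. Put $T_\mu=\mathbb E X^{\otimes3}$. The number $\|T_\mu\|^2$ is the multivariate skewness of Mardia (1970). Chen and Klartag (2026, Theorem 1.2) proved that $\|T_\mu\|^2\le4d$ on $\mathcal L_d$, with equality for independent centered exponential coordinates.

## 3. Slicing Along Data-Driven Directions

Throughout, let
$$
\alpha_p=\tfrac16\|Z^2-1\|_p,\qquad \omega_m=\frac{\sqrt m}{d}+\Big(\frac md\Big)^{3/2}.
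$$

### 3.1. Directions in the Span of a Sample

**Definition 1.** A *pooled sample* is a family $V_1,\dots,V_m$ of independent vectors, with $m\le d$, whose laws lie in $\mathcal L_d$ and take at most three distinct values. Let $T_i=\mathbb EV_i^{\otimes3}$, and let $\mathbb S_V$ be the unit sphere of the span. Almost surely, each $\theta\in\mathbb S_V$ has a unique representation $\theta=\sum_ic_iV_i$. With $\mathbf c=(c_i)$, define
$$
s_\mu(\theta)=\sum_{i=1}^mc_i^3\langle T_\mu,T_i\rangle .
$$

The three laws in our applications are $\mu$, $\nu$ and the standard Gaussian.

**Theorem 1.** *Let $A\ge1$, $0<\varepsilon\le1/2$ and $\mu\in\mathcal L_d$. For a pooled sample of size $m\le d^{1-\varepsilon}$, put*
$$
\mathcal R_\mu=\sup_{\theta\in\mathbb S_V}\Big\|\Psi_{\mu,\theta}(Z)-Z-\frac{s_\mu(\theta)}6(Z^2-1)\Big\|_p,
$$
*where the norm is over $Z$ only. There is an event $\Omega$ of probability at least $1-Cd^{-A}$ with the following properties.*

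*(i) On $\Omega$ we have $\mathcal R_\mu=\tilde O(\omega_m)$. Moreover, for all $\theta\in\mathbb S_V$, the quantity $\big|d|\mathbf c|^2-1\big|$ is $\tilde O(\sqrt{m/d})$ and at most $1/2$.*

*(ii) If $m\le3$, then $\|\mathbf 1_\Omega\mathcal R_\mu\|_q\le C/d$ for every $q$.*

Appendices A.1–A.5 contain the proof. Because of the supremum, the coefficients may depend arbitrarily on the sample and on $\mu$.

### 3.2. The Value of a Random Path

**Theorem 2.** *Let $\mu,\nu\in\mathcal L_d$ and $\kappa\in[0,\infty]$, and set*
$$
D_\kappa=\alpha_p\,\rho_\kappa^3\,\frac{\|T_\mu-T_\nu\|^2}{(2d)^{3/2}} .
$$
*A random-path direction $\theta$ satisfies $\|W_p(\theta)-D_\kappa\|_q\le C/d$ for every $q$. Consequently, for all $L\ge1$ and $q\ge p$,*
$$
|\mathrm{RPSW}_p(\mu,\nu)-D_\kappa|\le\frac Cd,\qquad
|\mathrm{IWRPSW}_p(\mu,\nu)-D_\kappa|\le\frac{CL^{1/q}}d .
$$

See Appendix A.6 for the proof.

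**Remark 1.** The square has a simple origin. The two projections differ in skewness by $(T_\mu-T_\nu)[\theta^3]$, and the third-moment tensor of $X-Y$ is itself $T_\mu-T_\nu$. A random path is therefore correlated with the discrepancy it is meant to detect.

**Remark 2.** If $\kappa=O(d^{5/6})$, then $\mathrm{RPSW}_p=O(1/d)$, the same bound as for SW. If $\|T_\mu-T_\nu\|^2\ge cd$, then $\mathrm{RPSW}_p/\mathrm{SW}_p\to\infty$ whenever $\kappa/d^{5/6}\to\infty$. For $\kappa\ge d$ and large $d$, this ratio is at least of order $\sqrt d$. Importance weighting with polynomially many directions changes nothing at order $d^{-1/2}$.

### 3.3. The Best Use of $n$ Samples

**Definition 2.** A *slicing rule of order $n$* is a Markov kernel from $(\mathbb R^d)^{2n}$ to $\mathbb S^{d-1}$. Its input consists of $n$ samples from $\mu$ and $n$ from $\nu$, all independent. The rule is *equivariant* if applying an orthogonal map to every input pushes the output law forward by that map.

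Equivariance excludes prior knowledge of preferred coordinates and places no limit on computation. Random paths form an equivariant rule of order one. Max-SW and energy-based selection on a mini-batch are also equivariant, provided that their initialization and tie-breaking respect orthogonal maps. We score a rule by the population distance $W_p(\theta)$ along its output.

**Theorem 3.** *For $\mu,\nu\in\mathcal L_d$, set*
$$
D^\star=\frac{\alpha_p}{d^{3/2}}\max\big\{|\langle T_\mu-T_\nu,T_\mu\rangle|,\ |\langle T_\mu-T_\nu,T_\nu\rangle|\big\}.
$$

*(i) Let $A\ge1$, $0<\varepsilon<1$ and $n\le d^{1-\varepsilon}$. Every equivariant rule of order $n$ satisfies*
$$W_p(\theta)\le D^\star+\tilde O(\omega_n)$$
*with probability at least $1-Cd^{-A}$.*

*(ii) One of the two rules $\theta=X/|X|$ and $\theta=Y/|Y|$ satisfies $\|W_p(\theta)-D^\star\|_q\le C/d$ for every $q$. Moreover, $D^\star\ge\sqrt2\,D_\infty$.*

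*(iii) For each $d\ge C$ there is a pair $\mu,\nu\in\mathcal L_d$ such that, for every $C\le n\le d$, some equivariant rule of order $n$ satisfies*
$$W_p(\theta)\ge \frac{c\,(n/d)^{3/2}}{\log^2d}$$
*with probability at least $1/2$.*

The proof appears in Appendix A.7. For $n\le d^{2/3-\varepsilon}$, the error in (i) is $o(d^{-1/2})$, so a single sample is optimal to that accuracy. For $n\ge d^{2/3+\varepsilon}$, part (iii) gives a distance much larger than $d^{-1/2}$, while $D^\star=O(d^{-1/2})$ always. Thus the exponent $2/3$ cannot be improved.

## 4. Examples

**The extremal pair.** Let $\mu$ have independent centered standard exponential coordinates, and let $\nu$ be its reflection through the origin. Then $T_\nu=-T_\mu$ and $\|T_\mu\|^2=4d$. Since $\alpha_2=\sqrt2/6$, we obtain the following values.

| Choice of direction | Root mean square of $W_2(\theta)$ |
|---|---|
| Uniform | $O(1/d)$ |
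| Random path | $\frac43\rho_\kappa^3\,d^{-1/2}+O(1/d)$ |
| One normalized sample | $\frac{4\sqrt2}3d^{-1/2}+O(1/d)$ |
| Best equivariant rule of order $n\le d^{2/3-\varepsilon}$ | $\big(\frac{4\sqrt2}3+o(1)\big)d^{-1/2}$ |
| Population maximizer (Max-SW) | of order $1$ |

The last line follows by projecting on a coordinate. By the Chen–Klartag inequality, the constants $4/3$ and $4\sqrt2/3$ are the largest possible over pairs in $\mathcal L_d$.

**Equal third moments.** If $\mu,\nu\in\mathcal L_d$ are both centrally symmetric, or more generally if $T_\mu=T_\nu$, then $D_\kappa=D^\star=0$. Hence $\mathrm{RPSW}_p=O(1/d)$ for every $\kappa$, even when Max-SW is of order one.

## 5. Conclusion

Between isotropic log-concave measures, random-path slicing measures the squared distance between third-moment tensors, up to an error $O(1/d)$. It can gain a factor $\sqrt d$ over uniform slicing. Below the sample exponent $2/3$, no equivariant rule improves on the better endpoint of the path at order $d^{-1/2}$. These statements concern population distances. They do not cover unequal covariances, empirical distances evaluated on the selecting mini-batch, or gradient flows. We have not optimized the logarithmic factors.

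## Appendix A. Proofs

### A.1. Tools

Log-concavity is preserved by linear images and by sums of independent vectors. We also use the following results.

**(F1) KLS inequality** (Bizeul, Klartag and Lehec, 2026, Theorem 1.1). There is a universal $K\ge1$ such that, in every dimension, an isotropic log-concave $X$ satisfies $\operatorname{Var}g(X)\le K\,\mathbb E|\nabla g(X)|^2$ for all locally Lipschitz $g\in L^2$.

**(F2) Slicing theorem** (Klartag and Lehec, 2025), in its standard form for densities. The density of any law in $\mathcal L_d$ is at most $C^d$.

**(F3) Polynomial moments** (Carbery and Wright, 2001, Theorem 7). If $X$ is log-concave and $P$ is a polynomial of degree at most $k$, then $\|P(X)\|_q\le C_{k,q}\|P(X)\|_2$.

**(F4) Brascamp and Lieb (1976).** A density of the form $e^{-\lambda|x|^2/2}$ times a log-concave function, with $\lambda>0$, satisfies the Poincaré inequality with constant $1/\lambda$.

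**(F5) Two-level concentration** (see Bobkov and Ledoux, 1997). Let $U$ be the sum of $s$ independent vectors with laws in $\mathcal L_d$, divided by $\sqrt s$. If $g$ is 1-Lipschitz, then for all $t>0$,
$$\mathbb P\big(|g(U)-\mathbb Eg(U)|>C(\sqrt t+t/\sqrt s)\big)\le2e^{-t}.$$
Indeed, a Poincaré inequality implies exponential concentration. The martingale differences of $g(U)$ therefore have conditional sub-exponential norm at most $C/\sqrt s$, and Bernstein's inequality applies.

**(F6) Esseen's inequality** (Petrov, 1975, Chapter V). Let $F$ be a distribution function. Let $\widetilde F$ have bounded variation, limits $0$ and $1$ at $-\infty$ and $+\infty$, and derivative bounded by $M$. If $f,\tilde f$ are their Fourier–Stieltjes transforms, then for every $R>0$,
$$\sup|F-\widetilde F|\le C\int_{-R}^R\frac{|f-\tilde f|}{|t|}\,dt+\frac{CM}R.$$

By (F3), $W_p(\theta)\le C$ for every unit $\theta$. We may therefore assume that $d$ exceeds a constant, taking $\Omega=\emptyset$ in Theorem 1 otherwise. "With high probability" means with probability at least $1-Cd^{-A}$ for any prescribed $A$.

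Let $\mathcal P_d\supset\mathcal L_d$ be the class of centered laws with a log-concave density and Poincaré constant at most $K$. Their covariances are at most $KI$.

### A.2. Cumulant Tensors

Let $X\sim\eta\in\mathcal P_d$. Put $\Lambda(v)=\log\mathbb Ee^{\langle v,X\rangle}$ and $\Gamma_j=\nabla^j\Lambda(0)$. Thus $\Gamma_2$ is the covariance and $\Gamma_3=\mathbb EX^{\otimes3}$.

**Lemma 1.** *(a) For $j\ge2$, $\|\Gamma_j[w,\cdot]\|\le C|w|$. Hence $\|\Gamma_j\|\le C\sqrt d$.*

*(b) For $j\ge3$, $\|\Gamma_j[I,\cdot]\|\le C\sqrt d$.*

*(c) For each $k\ge3$ there is a symmetric $k$-tensor $\tau_k$, with entries in $L^2(\eta)$ and $\|\tau_k\|\le C\sqrt d$, such that the functions*
$$f_v(t)=\mathbb Ee^{it\langle v,X\rangle},\qquad P_v(t)=\sum_{j=2}^{k-1}\Gamma_j[v^j]\frac{(it)^j}{j!}$$
*satisfy, for all $v$ and $t$,*
$$
|f_v'(t)-P_v'(t)f_v(t)|\le|t|^{k-1}\|\tau_k[v^k]\|_{L^2(\eta)}. \tag{2}
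$$

*Proof.* As test functions we take smooth $g$ that grow at most polynomially, together with their derivatives. For centered $F\in L^2(\eta)$, the Poincaré inequality gives $|\mathbb EFg|\le\sqrt K\|F\|_2\|\nabla g\|_2$. Riesz representation on the closure of the gradients yields a vector field $\mathcal D_1F$, linear in $F$, with
$$\mathbb EFg=\mathbb E\langle\mathcal D_1F,\nabla g\rangle,\qquad \mathbb E|\mathcal D_1F|^2\le K\,\mathbb EF^2.$$
Define $\mathcal D_{r+1}F=\mathcal D_1(\mathcal D_rF-\mathbb E\mathcal D_rF)$ entrywise. Then $\mathbb E\|\mathcal D_rF\|^2\le K^r\mathbb EF^2$. For $S=\langle v,X\rangle$, iteration gives
$$
\mathbb EFg(S)=\sum_{r=1}^{N-1}(\mathbb E\mathcal D_rF)[v^r]\,\mathbb Eg^{(r)}(S)+\mathbb E\big[\mathcal D_NF[v^N]\,g^{(N)}(S)\big]. \tag{3}
$$
For a monomial $g$ and large $N$ the remainder vanishes. Comparing power series, we see that $(\mathbb E\mathcal D_rF)[v^r]$ is the degree-$r$ Taylor term of
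$$v\mapsto \mathbb E[Fe^{\langle v,X\rangle}]\big/\mathbb Ee^{\langle v,X\rangle}.$$
The symmetric tensor of this term thus has norm at most $K^{r/2}\|F\|_2$.

For $F=\langle w,X\rangle$ the displayed function is $\partial_w\Lambda$. Its degree-$r$ tensor is $\Gamma_{r+1}[w,\cdot]/r!$, which proves (a).

For $F=|X|^2-\mathbb E|X|^2$ we have $\|F\|_2\le C\sqrt d$, and the function is $\Delta\Lambda+|\nabla\Lambda|^2$ up to a constant. View $\Gamma_{h+1}$ as a $d\times d^h$ matrix $M_h$. The degree-$r$ tensor of $|\nabla\Lambda|^2$ is a bounded linear combination of the symmetrizations of $M_h^\top M_{r-h}$, for $1\le h<r$. By (a), each has norm at most $\|M_h\|_{\rm op}\|M_{r-h}\|\le C\sqrt d$. The degree-$r$ tensor of $\Delta\Lambda$ is $\Gamma_{r+2}[I,\cdot]/r!$, so (b) follows.

For (c), let $\tau_k$ be the symmetrization of $(\mathcal D_{k-1}X_i)_{i\le d}$. Apply (3) with $F=S$, $N=k-1$ and $g(s)=e^{its}$. ∎

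Let $B$ be a symmetric $k$-tensor with entries in a Hilbert space. Write $\|\cdot\|_{\rm op}$ for the supremum of the norm of a multilinear form over unit arguments. With suprema over all $U$ whose law is in $\mathcal L_d$, define
$$
N_r(B)^2=\sup_U\mathbb E\|B[U^r,\cdot]\|_{\rm op}^2\quad(0\le r<k),\qquad
N_k(B)^2=\sup_U\mathbb E\big\|B[U^k]-\mathbb EB[U^k]\big\|^2 .
$$

**Lemma 2.** *(a) For $0\le r\le k$ and every such $U$,*
$$\big(\mathbb E\|B[U^r,\cdot]\|^2\big)^{1/2}\le Cd^{\lfloor r/2\rfloor/2}\|B\|.$$
*The same bound holds for $N_r(B)$.*

*(b) For $\eta\in\mathcal P_d$ and $j\ge3$,*
$$N_0(\Gamma_j)\le C,\qquad N_1(\Gamma_j)\le C\sqrt d,\qquad N_1(\Gamma_3)\le Cd^{1/4},$$
$$N_r(\Gamma_j)\le Cd^{(r-1)/2}\quad(2\le r<j),\qquad N_j(\Gamma_j)\le Cd^{j/2-1}.$$
*For $j\ge4$ we also have $|\mathbb E\Gamma_j[U^j]|\le Cd^{j/2-1}$.*

*Proof.* (a) By summing over free indices and Hilbert coordinates, it suffices to treat a scalar $r$-tensor. We use induction on $r$, the case $r=0$ being trivial.

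The tensor $\mathbb EU^{\otimes r}$ is a sum of products of cumulant tensors of $U$, indexed by partitions with no singleton. Each product has at most $\lfloor r/2\rfloor$ factors, and each factor has norm at most $C\sqrt d$. This bounds $\mathbb EB[U^r]$. By (F1), the variance is at most $Kr^2\,\mathbb E|B[U^{r-1},\cdot]|^2$, to which the induction hypothesis applies.

(b) The first two bounds follow from Lemma 1(a) and isotropy. For $r=2$, the mean of $\Gamma_j[U^2,\cdot]$ is $\Gamma_j[I,\cdot]$, and its total variance is at most $4K\|\Gamma_j\|^2$. Lemma 1 gives the claim. For $r\ge3$, use (a) and $1+\lfloor r/2\rfloor\le r-1$. Next, (F1) gives $N_j(\Gamma_j)\le CN_{j-1}(\Gamma_j)$.

For $j\ge5$ the bound on the mean follows from (a). For $j=4$ the mean equals $\langle\Gamma_4,\Gamma_4^U\rangle+3\operatorname{tr}\Gamma_4[I,\cdot]$, where $\Gamma_4^U$ is the fourth cumulant tensor of $U$. This is $O(d)$ by Lemma 1.

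Finally, put $B_i=\Gamma_3[e_i,\cdot]$ and $M=\sum_iU_iB_i$. Lemma 1(a) gives $\mathbb EM^2=\sum_iB_i^2\preceq CI$. Applying (F1) to the entries of $M^2$, we obtain
$$
\mathbb E\|M\|_{\rm op}^4\le\mathbb E\|M^2\|^2\le Cd+4K\,\mathbb E\sum_i\|B_iM\|^2\le Cd+C\,\mathbb E\|M\|^2\le Cd. \qquad∎
$$

### A.3. Polynomials on the Span of a Sample

For a pooled sample and $a\in\mathbb R^m$, put $V_a=\sum_ia_iV_i$. If $|a|=1$, the law of $V_a$ is in $\mathcal L_d$.

**Lemma 3.** *Fix a symmetric $k$-tensor $B$ with entries in a Hilbert space. With high probability,*
$$
\sup_{|a|=1}\big\|B[V_a^k]-\mathbb EB[V_a^k]\big\|\le C(\log d)^{3k/2}\mathcal N,\qquad \mathcal N:=\sum_{r=0}^km^{(k-r)/2}N_r(B).
$$

*Proof.* **Step 1: reduction to flat coefficients.** The map
$$H(a^1,\dots,a^k)=B[V_{a^1},\dots,V_{a^k}]-\mathbb EB[V_{a^1},\dots,V_{a^k}]$$
is multilinear. For nonempty $J\subset[m]$, let $u_J=\mathbf 1_J/\sqrt{|J|}$.

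Suppose $a_1\ge\dots\ge a_m\ge a_{m+1}=0$ and $|a|\le1$. Then $a=\sum_s(a_s-a_{s+1})\sqrt s\,u_{[s]}$, and the coefficients sum to
$$\sum_sa_s(\sqrt s-\sqrt{s-1})\le\sqrt{1+\log m}.$$
By splitting signs and reordering, every unit vector is a combination of vectors $u_J$ with total absolute weight at most $C\sqrt{\log d}$.

Any $k$ sets, together with the three classes of identically distributed samples, generate at most $3\cdot2^k$ cells. Each of the $k$ corresponding vectors $u_J$ is a combination of the vectors of these cells, with coefficients at most one. Therefore
$$
\sup_{|a|=1}\|H(a,\dots,a)\|\le C(\log d)^{k/2}\max\|H(u_{J_{\ell(1)}},\dots,u_{J_{\ell(k)}})\|. \tag{4}
$$
The maximum is over $h\le k$, maps $\ell:[k]\to[h]$, and disjoint nonempty sets $J_1,\dots,J_h$, each contained in one class. We order the sets so that their sizes satisfy $s_1\le\dots\le s_h$.

Fix $h$, $\ell$, the sizes and the classes. There are at most $Cd^k$ such choices, so it suffices to treat one with high probability. The law of $(V_{u_{J_1}},\dots,V_{u_{J_h}})$ now does not depend on the sets. Let $U=(U_1,\dots,U_h)$ have this law. Its components are independent, isotropic and log-concave.

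**Step 2: a good set.** For $w\in(\mathbb R^d)^h$ define
$$
\begin{aligned}
Q(w)={}&\big\|B[w_{\ell(1)},\dots,w_{\ell(k)}]-\mathbb EB[U_{\ell(1)},\dots,U_{\ell(k)}]\big\|\\
&+\sum_{S\subsetneq[k]}m^{(k-|S|)/2}\big\|B[(w_{\ell(t)})_{t\in S},\cdot]\big\|_{\rm op}.
\end{aligned}
$$
Polarization expresses each mixed contraction through contractions with powers of the signed sums $\sum_t\pm U_{\ell(t)}$. Each such sum is an isotropic log-concave vector multiplied by a number in $[0,k]$. Hence $\mathbb EQ(U)\le C\mathcal N$, and the closed set $\mathcal G=\{Q\le2C\mathcal N\}$ has probability at least $1/2$.

Let $g$ be the Euclidean distance to $\mathcal G$. Since $g(U)$ vanishes with probability at least $1/2$, (F1) in $\mathbb R^{dh}$ gives $\mathbb Eg(U)\le\sqrt{2K}$.

**Step 3: all tuples are close to the good set.** Put
$$g_l(w_1,\dots,w_l)=\mathbb Eg(w_1,\dots,w_l,U_{l+1},\dots,U_h).$$
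Given the first $l-1$ arguments, $g_l-g_{l-1}$ is a centered 1-Lipschitz function of the $l$-th. Because the sizes increase, there are at most $d^{ks_l}$ choices of $(J_1,\dots,J_l)$.

For each choice, condition on the earlier blocks and apply (F5) with $t=C's_l\log d$. For large $C'$, a union bound shows that with high probability all increments at level $l$ are at most $C\sqrt{s_l}\log d$. Summing over $l$, every tuple $(V_{u_{J_1}},\dots,V_{u_{J_h}})$ equals $w+\Delta$ with $w\in\mathcal G$ and $|\Delta|\le C\sqrt m\log d$.

Expanding $B$ multilinearly at $w+\Delta$ bounds the corresponding term of (4) by $C(\log d)^kQ(w)\le C(\log d)^k\mathcal N$. ∎

In the rest of the proof of Theorem 1, $m\le d^{1-\varepsilon}$ with $\varepsilon\le1/2$. Put $\beta=\sqrt{m/d}$, so that $\omega_m=\beta/\sqrt d+\beta^3$ and $1/d\le\omega_m\le2d^{-\varepsilon}$.

**Lemma 4.** *Fix $\eta\in\mathcal P_d$ and $k\ge5$. With high probability, all $\theta=\sum_ic_iV_i\in\mathbb S_V$ satisfy*
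$$d|\mathbf c|^2=1+\tilde O(\beta),\qquad \Gamma_2[\theta^2]=\operatorname{tr}\Gamma_2/d+\tilde O(\beta), \tag{5}$$
$$\Gamma_3[\theta^3]=\sum_ic_i^3\langle\Gamma_3,T_i\rangle+\tilde O(\omega_m),\qquad \Gamma_j[\theta^j]=\tilde O(\omega_m)\quad(4\le j<k), \tag{6}$$
$$\|\tau_k[\theta^k]\|_{L^2(\eta)}=\tilde O(d^{1/2-k\varepsilon/2}). \tag{7}$$
*In particular, $\Gamma_j[\theta^j]=\tilde O(d^{-\varepsilon})$ for $3\le j<k$.*

*Proof.* Write $\theta=|\mathbf c|V_a$ with $|a|=1$, and apply Lemma 3.

For $B=I$ or $B=\Gamma_2$, we have $\mathcal N\le C(m+\sqrt{md}+\sqrt d)\le C\beta d$. This gives (5).

For $B=\Gamma_j$, consider the terms of $d^{-j/2}\mathcal N$, using Lemma 2(b). The term $r=j$ is $O(1/d)$, and those with $2\le r<j$ are $O(\beta/\sqrt d)$. The term $r=0$ is $O(\beta^3)$, as is the term $r=1$ when $j\ge4$. When $j=3$, the term $r=1$ is $O(\beta^2d^{-1/4})$, and $\beta^2d^{-1/4}$ is the geometric mean of $\beta^3$ and $\beta/\sqrt d$. Thus $d^{-j/2}\mathcal N\le C\omega_m$.

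For $j\ge4$, Lemma 2(b) also bounds the mean. For $j=3$, independence gives $\mathbb E\Gamma_3[V_a^3]=\sum_ia_i^3\langle\Gamma_3,T_i\rangle$. This proves (6). The sum in (6) has absolute value at most $Cd|\mathbf c|^3\le C/\sqrt d$, which gives the last assertion.

For $B=\tau_k$, both $\sqrt m$ and $d^{1/4}$ are at most $d^{(1-\varepsilon)/2}$. By Lemma 2(a), $\mathcal N$ and the mean are $O(d^{1/2+k(1-\varepsilon)/2})$. This gives (7). ∎

### A.4. Characteristic Functions

**Lemma 5.** *Let $\eta=\mu\in\mathcal L_d$ and $b\ge1$. There is $k=k(b,\varepsilon)\ge5$ such that, with high probability, all $\theta\in\mathbb S_V$ satisfy*
$$|f_\theta(t)-e^{P_\theta(t)}|\le|t|\,d^{-b-1}\qquad(|t|\le\log d), \tag{8}$$
$$\int_{\log d}^{d^b}|f_\theta(t)|\,\frac{dt}t\le d^{-b}. \tag{9}$$

*Proof.* **Low frequencies.** Consider more generally $\eta\in\mathcal P_d$ with $\operatorname{tr}\Gamma_2\ge c_0d$, for a constant $c_0>0$. On the event of Lemma 4,
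$$\operatorname{Re}P_\theta'(t)\le-c_0t/2\qquad(0\le t\le\log d).$$
Thus $|e^{P_\theta(t)-P_\theta(s)}|\le1$ for $0\le s\le t\le\log d$. Variation of constants in (2) gives
$$|f_\theta(t)-e^{P_\theta(t)}|\le t^k\|\tau_k[\theta^k]\|_{L^2(\eta)}.$$
By (7), this proves (8) for large $k$. Negative $t$ follow by conjugation.

Since $b$ is arbitrary and $|e^{P_\theta(\log d)}|\le e^{-c_0\log^2d/4}$, we also obtain, for every $A'$ and uniformly over such $\eta$,
$$
\mathbb E\sup_{\theta\in\mathbb S_V}|\widehat\eta(\theta\log d)|\le Cd^{-A'}. \tag{10}
$$

**High frequencies.** Fix $t\ge\log d$ and put $\lambda=t/\log d\ge1$. Let $X\sim\mu$ and a standard Gaussian vector $G$ be independent of each other and of the sample. Put $Y=X+G/\lambda$, and let $p_Y$ be its density.

Let $\eta_y$ be the conditional law of $\lambda(X-\mathbb E[X\mid Y=y])$ given $Y=y$. By Bayes' formula, its density is $e^{-|x|^2/2}$ times a log-concave function, so $\eta_y\in\mathcal P_d$ by (F4). By (F2), this density is at most $C^d/p_Y(y)$.

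We have $\mathbb E|Y|^2\le2d$ and $\operatorname{Var}|Y|^2\le Cd$. Hence (F3) gives $\mathbb P(|Y|>2\sqrt d)\le Cd^{-A'}$. A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$, so
$$\mathbb P\big(p_Y(Y)<20^{-d}\big)\le Cd^{-A'}+20^{-d}(8\pi e)^{d/2}\le Cd^{-A'}.$$

If $p_Y(y)\ge20^{-d}$, the density of $\eta_y$ is at most $(20C)^d$. By Markov's inequality, the centered ball of radius $(2\operatorname{tr}\operatorname{Cov}\eta_y)^{1/2}$ carries at least half of its mass. The volume bound then forces $\operatorname{tr}\operatorname{Cov}\eta_y\ge c_0d$ for a universal $c_0>0$.

Now $|f_\theta(t)|\le\mathbb E_Y|\widehat{\eta_Y}(\theta\log d)|$. Applying (10) conditionally on $Y$ gives
$$\mathbb E\sup_{\theta\in\mathbb S_V}|f_\theta(t)|\le Cd^{-A'}$$
uniformly in $t\ge\log d$. Take $A'=A+b+1$, integrate in $t$, and apply Markov's inequality to obtain (9). ∎

### A.5. Proof of Theorem 1

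Take $b=4p$ and the corresponding $k$ from Lemma 5. Let $\Omega$ be the intersection of the events of Lemmas 4 and 5 for $\eta=\mu$. On $\Omega$, fix $\theta\in\mathbb S_V$ and put
$$\gamma_j=\Gamma_j[\theta^j],\qquad \delta=\frac1d+\gamma_3^2+\sum_{j=4}^{k-1}|\gamma_j|.$$
By Lemma 4, $\delta=\tilde O(\omega_m)$.

**Distribution function.** For $|t|\le\log d$, we have $P_\theta(t)+t^2/2=|t|\,\tilde O(d^{-\varepsilon})$. Expand its exponential to a sufficiently large fixed order. By (8), $|f_\theta(t)-\tilde f(t)|\le C|t|d^{-b-1}$ on this range, where
$$
\tilde f(t)=e^{-t^2/2}\Big(1+\frac{\gamma_3}6(it)^3+\sum_{j=4}^Jb_j(it)^j\Big),\qquad \sum_j|b_j|\le C\delta,
$$
and $J\ge4$ is a constant. The bound on the $b_j$ holds because each contributing monomial contains $\gamma_3^2$ or some $\gamma_j$ with $j\ge4$.

In terms of the Hermite polynomials $\mathrm{He}_j$, the function $\tilde f$ is the transform of
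$$\widetilde F(x)=\Phi(x)-\varphi(x)\Big(\frac{\gamma_3}6(x^2-1)+\sum_{j=4}^Jb_j\mathrm{He}_{j-1}(x)\Big).$$
The integral of $|\tilde f|$ over $|t|>\log d$ is smaller than any power of $1/d$. So (9) and (F6), with $R=d^b$, give
$$\sup|F_{\theta\sharp\mu}-\widetilde F|\le Cd^{-b}.$$

**Quantile function.** Let $|z|\le z_0=\sqrt{b\log d}$, so that $d^{-b}\le C\varphi(z)/d$. For $|h|\le1/(1+z_0)$, the function $\varphi$ is at most $C\varphi(z)$ between $z$ and $z+h$. Taylor's formula and $|\gamma_3h|\le\delta+h^2$ give
$$
\frac{F_{\theta\sharp\mu}(z+h)-\Phi(z)}{\varphi(z)}=h-\frac{\gamma_3}6(z^2-1)+O\big((h^2+\delta)(1+|z|)^J\big).
$$

Take $h_\pm=\gamma_3(z^2-1)/6\pm w$, where $w=C_1\delta(1+|z|)^{J+4}$. These values are admissible because they are $\tilde O(d^{-\varepsilon})$. The error term is at most
$$C\delta(1+|z|)^{J+4}+Cw^2(1+|z|)^J.$$
This is less than $w$ if first $C_1$ and then $d$ is large. Therefore $z+h_-\le\Psi_{\mu,\theta}(z)\le z+h_+$.

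By (F3), $\|\Psi_{\mu,\theta}(Z)\|_{2p}\le C$. By Cauchy–Schwarz, the region $|Z|>z_0$ contributes at most $C\,\mathbb P(|Z|>z_0)^{1/(2p)}\le C/d$ to the $L^p$ error. Thus
$$
\Big\|\Psi_{\mu,\theta}(Z)-Z-\frac{\gamma_3}6(Z^2-1)\Big\|_p\le C\delta. \tag{11}
$$
Together with (5) and (6), this proves (i).

**Bounded $m$.** The supremum over the unit sphere of a homogeneous polynomial of degree $j$ in at most three variables is bounded by $C$ times its largest absolute value on a fixed finite set of unit vectors. Lemma 2(b) and (F3) therefore give
$$
\Big\|\sup_{|a|=1}\big|\Gamma_3[V_a^3]-\mathbb E\Gamma_3[V_a^3]\big|\Big\|_q\le C\sqrt d,\qquad
\Big\|\sup_{|a|=1}|\Gamma_j[V_a^j]|\Big\|_q\le Cd^{j/2-1}\quad(j\ge4)
$$
for every $q$. On $\Omega$ we have $|\mathbf c|\le C/\sqrt d$ and $|s_\mu(\theta)|\le C/\sqrt d$. Hence both $\mathbf 1_\Omega\sup_\theta|\gamma_3-s_\mu(\theta)|$ and $\mathbf 1_\Omega\sup_\theta\delta$ have $L^q$ norm at most $C/d$. Now (11) proves (ii). ∎

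Apply the theorem to both $\mu$ and $\nu$, and intersect the two events. By (1), all $\theta\in\mathbb S_V$ satisfy
$$
\Big|W_p(\theta)-\alpha_p\Big|\sum_ic_i^3\langle T_\mu-T_\nu,T_i\rangle\Big|\Big|\le\mathcal R_\mu+\mathcal R_\nu. \tag{12}
$$

### A.6. Proof of Theorem 2

**The perturbation.** The variable $r=\langle\theta,u\rangle$ is independent of $(X,Y)$. For finite $\kappa$, its density is proportional to $(1-r^2)^{(d-3)/2}$ times either $e^{\kappa r}$ or $(1+r)^\kappa$. By (F4) and (F3),
$$\operatorname{Var}r\le\frac1{d-3},\qquad \|r-\rho_\kappa\|_q\le\frac C{\sqrt d}.$$
These bounds are trivial for $\kappa=\infty$.

In the Power Spherical case, $(1+r)/2$ has a beta law and $\rho_\kappa=\kappa/(\kappa+d-1)$. In the von Mises–Fisher case, integration by parts gives $(d-1)\rho_\kappa=\kappa(1-\rho_\kappa^2-\operatorname{Var}r)$. In both cases $\rho_\kappa$ is of order $\kappa/(\kappa+d)$.

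**The coefficients.** Let $G$ be an independent standard Gaussian vector, and put $G_\perp=G-\langle G,u\rangle u$. We may realize
$$\theta=ru+\sqrt{1-r^2}\,\frac{G_\perp}{|G_\perp|}.$$
Then $\theta=c_1X-c_1Y+c_3G$, where
$$c_1=\frac{r-\sqrt{1-r^2}\,\langle G,u\rangle/|G_\perp|}{|X-Y|}.$$

Apply Theorem 1 to the pooled sample $(X,Y,G)$, with $A=q$ and $\varepsilon=1/2$. On $\Omega$, the bound on $d|\mathbf c|^2$ gives $|X-Y|\ge c\sqrt d$, $|G_\perp|\ge c\sqrt d$ and $|c_1|\le C/\sqrt d$. The variable $\langle G,u\rangle$ is standard normal. Also $\big\||X-Y|^2-2d\big\|_q\le C\sqrt d$ by (F1) and (F3). Consequently,
$$\big\|\mathbf 1_\Omega(\sqrt{2d}\,c_1-\rho_\kappa)\big\|_q\le C/\sqrt d.$$

The third-moment tensor of $G$ vanishes, so the sum in (12) equals $c_1^3\|T_\mu-T_\nu\|^2$. Since $\|T_\mu-T_\nu\|^2\le Cd$, Theorem 1(ii) gives
$$\|\mathbf 1_\Omega(W_p(\theta)-D_\kappa)\|_q\le C/d.$$
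The complement of $\Omega$ contributes at most $C\,\mathbb P(\Omega^c)^{1/q}\le C/d$.

The statement on RPSW follows from Minkowski's inequality. For IWRPSW, the weighted mean $(\sum_lw_lW_p^p(\theta_l))^{1/p}$ lies between the smallest and largest $W_p(\theta_l)$. The error is therefore at most
$$\Big\|\max_{l\le L}|W_p(\theta_l)-D_\kappa|\Big\|_q\le CL^{1/q}/d. \qquad∎$$

### A.7. Proof of Theorem 3

**(i)** Let $E$ be the span of the $2n$ inputs. Given the inputs, the law of $\theta$ is invariant under every orthogonal map that fixes $E$ pointwise. Hence $\theta$ has the same law as
$$P_E\theta+|P_{E^\perp}\theta|\,\frac{P_{E^\perp}G}{|P_{E^\perp}G|},$$
where $G$ is an independent standard Gaussian vector. This vector lies in the span of a pooled sample of size $m=2n+1\le d^{1-\varepsilon/2}$. On $\Omega$,
$$\sum_i|c_i|^3\le|\mathbf c|^3=d^{-3/2}\big(1+\tilde O(\sqrt{n/d})\big).$$
Each $T_i$ is $T_\mu$, $T_\nu$ or zero. Thus (12) gives
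$$W_p(\theta)\le D^\star\big(1+\tilde O(\sqrt{n/d})\big)+\tilde O(\omega_n).$$
Since $D^\star\le C/\sqrt d$, the claim follows.

**(ii)** Let $V$ be a sample from whichever measure attains the maximum in $D^\star$. Use (12) with $m=1$, $c_1=1/|V|$ and $A=q$. By (F1) and (F3),
$$\big\|\mathbf 1_\Omega(d^{3/2}|V|^{-3}-1)\big\|_q\le C/\sqrt d.$$
The conclusion follows from Theorem 1(ii), as in Appendix A.6.

The two inner products in $D^\star$ differ by $\|T_\mu-T_\nu\|^2$, so one has absolute value at least half of this. Hence $D^\star\ge\sqrt2D_\infty$.

**(iii)** Let $G$ be standard Gaussian in $\mathbb R^{d-1}$, and let $\xi$ be an independent standard exponential variable. Put
$$
Q(G)=\frac{|G|^2-(d-1)}{\sqrt{2(d-1)}},\qquad S=\frac{Q(G)+\xi-1}{\sqrt2},\qquad X=(S,G).
$$
Let $\mu$ be the law of $X$, and let $\nu$ be standard Gaussian. The vector $X$ is isotropic. Its density is proportional to
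$$\exp\big(-|g|^2/2+Q(g)-\sqrt2\,s\big)\,\mathbf 1\{Q(g)\le\sqrt2\,s+1\},$$
which is log-concave for $d\ge3$.

Direct computation gives $2^{-1/2}\le\mathbb ES^3\le C$ and $\mathbb E[SGG^\top]=I/\sqrt{d-1}$. Moments that are odd in $G$ vanish. Hence every unit $\theta$ with $\theta_1\ge0$ satisfies
$$
T_\mu[\theta^3]=\theta_1^3\,\mathbb ES^3+\frac{3\theta_1(1-\theta_1^2)}{\sqrt{d-1}}\ge\frac{\theta_1^3}{\sqrt2}. \tag{13}
$$

Given samples $X^1,\dots,X^n$ from $\mu$, use the rule
$$\theta=\frac{\Xi}{|\Xi|},\qquad \Xi=\sum_{i=1}^n(|X^i|^2-d)X^i,$$
with a uniform output if $\Xi=0$. This rule is equivariant.

Each summand has mean $(\sqrt{d-1}+\mathbb ES^3)e_1$. By (F1) and (F3), its first coordinate has variance at most $Cd$, and its squared norm has mean at most $Cd^2$. For $C\le n\le d$, it follows that $\mathbb E|\Xi|^2\le Cnd^2$. The inequalities of Chebyshev and Markov show that, with probability at least $1/2$,
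$$\Xi_1\ge cn\sqrt d\qquad\text{and}\qquad|\Xi|\le Cd\sqrt n.$$
On this event, (13) gives $T_\mu[\theta^3]\ge c(n/d)^{3/2}$.

Finally, couple $\theta\sharp\mu$ optimally with the standard normal law, and split according to whether both variables lie in $[-C\log d,C\log d]$. Isotropic log-concave variables have exponential tails, so
$$|T_\mu[\theta^3]|\le C(\log d)^2\,W_1(\theta)+Cd^{-2}.$$
For large $d$ the last term is negligible. Since $W_p\ge W_1$, the proof is complete. ∎

## Appendix B. Related Works

**Uniform projections.** Klartag and Sodin (2011) found the rate $1/d$ for uniformly weighted sums of independent variables. Bobkov, Chistyakov and Götze (2020) obtained $\log d/d$ in Kolmogorov distance under a Poincaré inequality; see also Klartag (2026). Hu (2026) obtained the optimal averaged $W_1$ rate for log-concave laws. The case $\kappa=0$ of Theorem 2 belongs to this line of work and serves here as a baseline.

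**Log-concave directions.** Jiang, Lee and Vempala (2019) linked the normal approximation of $\langle X,Y\rangle$ to its third moment $\langle T_\mu,T_\nu\rangle$ and to the KLS constant. Liu (2026) proved their conjectured bound for the unconditional law. Theorem 1 conditions on the direction, identifies the leading correction, and is uniform over a span of growing dimension.

**Sources of the techniques.** The fields $\mathcal D_r$ follow the Stein kernels of Courtade, Fathi and Pananjady (2019) and their higher-order versions in Fathi (2021). Cumulant expansions of Stein identities go back to Barbour (1986), and the differential equation for the characteristic function to Tikhomirov (1980). Conditioning on a Gaussian observation is stochastic localization (Eldan, 2013) at a fixed time. Ordering coefficients by sparsity is familiar from log-concave random matrices (Adamczak et al., 2010). The statistic $\Xi$ is a sample version of the skewness vector of Móri, Rohatgi and Székely (1993).

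## References

- Adamczak, R., Litvak, A., Pajor, A., and Tomczak-Jaegermann, N. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, 2010.
- Barbour, A. D. Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields*, 1986.
- Bizeul, P., Klartag, B., and Lehec, J. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
- Bobkov, S., Chistyakov, G., and Götze, F. Poincaré inequalities and normal approximation for weighted sums. arXiv:2011.09237, 2020.
- Bobkov, S. and Ledoux, M. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields*, 1997.
- Bonneel, N., Rabin, J., Peyré, G., and Pfister, H. Sliced and Radon Wasserstein barycenters of measures. *J. Math. Imaging Vision*, 2015.
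- Brascamp, H. and Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- Chen, Y. and Klartag, B. Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307, 2026.
- Courtade, T., Fathi, M., and Pananjady, A. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.
- Deshpande, I., et al. Max-sliced Wasserstein distance and its use for GANs. *CVPR*, 2019.
- Diaconis, P. and Freedman, D. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
- Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
- Fathi, M. Higher-order Stein kernels for Gaussian approximation. *Studia Math.*, 2021.
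- Hu, X. The optimal rate in the averaged random-marginal central limit theorem for log-concave measures. arXiv:2608.01081, 2026.
- Jiang, H., Lee, Y. T., and Vempala, S. A generalized central limit conjecture for convex bodies. arXiv:1909.13127, 2019.
- Klartag, B. A central limit theorem for convex sets. *Invent. Math.*, 2007.
- Klartag, B. Revisiting the Bobkov–Chistyakov–Götze theorem on approximately Gaussian marginals. arXiv:2610.16740, 2026.
- Klartag, B. and Lehec, J. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.
- Klartag, B. and Sodin, S. Variations on the Berry–Esseen theorem. *Teor. Veroyatn. Primen.*, 2011.
- Liu, T. Stein kernels and normal approximation for log-concave bilinear forms. arXiv:2608.27657, 2026.
- Mardia, K. V. Measures of multivariate skewness and kurtosis with applications. *Biometrika*, 1970.
- Móri, T., Rohatgi, V., and Székely, G. On multivariate skewness and kurtosis. *Theory Probab. Appl.*, 1993.
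- Nguyen, K. and Ho, N. Energy-based sliced Wasserstein distance. *NeurIPS*, 2023.
- Nguyen, K., Zhang, S., Le, T., and Ho, N. Sliced Wasserstein with random-path projecting directions. *ICML*, 2024. arXiv:2401.15889.
- Petrov, V. V. *Sums of Independent Random Variables*. Springer, 1975.
- Sudakov, V. N. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Dokl. Akad. Nauk SSSR*, 1978.
- Tran, H., Bai, Y., Shahbazi, A., Hershey, J., and Kolouri, S. Understanding learning with sliced-Wasserstein requires rethinking informative slices. arXiv:2411.10651, 2024.
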